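# Bracketing Number: Continuous-state POMDP Planning with Unknown Partitionings from a Known Dictionary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing covering number bound for continuous-state POMDP planning assumes that the planner can find one partitioning of the state space on which all optimal α-functions are nearly piecewise constant. We let each α-function have its own unknown partitioning, with cells drawn from a known dictionary of $M$ regions. Suppose that belief operations have unit cost and that the search space has bracketing number at most a given $N$ on each of these partitionings. A randomized planner then meets the existing error bound in time $(M/\delta)^{O(\log N)}$, up to polynomial factors, where $\delta$ is the usual belief resolution. The time is polynomial if the corresponding pseudo-dimensions are bounded, even when every common partitioning has an exponential covering number. Under the randomized Exponential Time Hypothesis, the exponent $\log N$ is optimal up to a constant factor.

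**Keywords**

POMDP; Continuous-state Space; State Abstraction; Complexity Theory

## 1. INTRODUCTION

Covering numbers help to explain when approximate POMDP planning is tractable. Hsu et al. [8] bounded the planning time by the covering number of the reachable beliefs, and later work added admissible [14] and inadmissible [13] heuristics. Zhang and Liu [15] carried this theory to continuous states. Their theorem gives error $2\epsilon+\gamma\zeta$, where $\zeta$ measures inadmissibility, in time quadratic in a covering number defined through a partitioning of the state space. However, that partitioning is specified by the optimal α-functions, which are unknown, and the theorem assumes that it can be found within the planning time. It must also serve all optimal α-functions at once, which can make the covering number exponential even when each of them is simple.

Brechtel et al. [3] learn a representation during value iteration, to our knowledge without a running-time guarantee. Later covering analyses [7, 16] fix a belief metric in advance. The quasi-polynomial planners of [5, 6] need finitely many states and informative observations. We show that the partitioning need not be found or shared, provided that its cells come from a known dictionary, such as the boxes of a grid. The main tool is one linear-dependence test over $\mathbb F_2$. It certifies that a belief has a nearby stored belief under *every* dictionary partitioning of small bracketing number simultaneously. We also prove a matching conditional lower bound. Compared with [15], our planner is randomized and pays extra polynomial factors in the accuracy and the horizon. When $\zeta>0$, its search space also needs a slack, which we justify at the end.

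Several ingredients are borrowed. The planner runs optimistic trials as in real-time dynamic programming [1] and stores only novel points, as in width-based search [9]. Competing with one well-represented policy follows [12], and pruning by rank over $\mathbb F_2$ appears in [2]. The analysis uses Razborov's products of random parities [11] and the interpolation bound for VC classes due to Gurvits and Smolensky (see [10]). Bracketing numbers and pseudo-dimension come from empirical process theory.

## 2. DEFINITIONS

Consider a POMDP $(S,A,Z,T,R,\Omega)$ with a measurable state space $S$, finite $A$ and $Z$, rewards $|R|\le R_{\max}$, discount $\gamma\in(0,1)$ and initial belief $b_0$. Put $W=R_{\max}/(1-\gamma)$. We write $b(K)$ for the mass of a region $K$, $b^{a,z}$ for the updated belief, and $\mathcal R(b_0)$ for the reachable beliefs. For a bounded function $F$ on beliefs, let

$$Q_F(b,a)=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)F(b^{a,z}),\qquad HF(b)=\max_aQ_F(b,a).$$

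The α-function of a plan (a policy tree) gives its expected return from each state, so $|\alpha|\le W$. A *reference family* is a nonempty set $\Gamma$ of α-functions such that $V_\Gamma(b)=\sup_{\alpha\in\Gamma}\alpha\cdot b$ satisfies $V_\Gamma\le HV_\Gamma$. The main example is a family $\Gamma^*$ with $V_{\Gamma^*}=V^*$. The α-functions of one plan and all its subplans are another.

The planner receives heuristics $f$ and $y$ with values in $[-W,W]$. We assume $f\le Hf$, so acting greedily with respect to $f$ earns at least $f$. The upper heuristic $y$ is arbitrary, and its inadmissibility is

$$\zeta=\max\Big\{0,\ \sup_{b\in\mathcal R(b_0)}\big[V_\Gamma(b)-y(b)\big]\Big\}.$$

The planner knows neither $\Gamma$ nor $\zeta$. It may also receive a *dictionary* $\mathcal D$ of $M\ge2$ measurable regions. As in [15], an integral $b(K)$ has unit cost. We also charge unit cost for belief updates, $R(b,a)$, $\Pr(z\mid b,a)$, heuristic evaluations, random draws and arithmetic.

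Fix $\epsilon\in(0,W]$ and set

$$\mu=\frac{(1-\gamma)\epsilon}{6\gamma},\qquad \delta=\frac{2\mu}{W}=\frac{(1-\gamma)^2\epsilon}{3\gamma R_{\max}},\qquad h=\Big\lceil\log_\gamma\frac{\epsilon}{2W}\Big\rceil.$$

We take $\epsilon$ small enough that $\delta\le1$.

**Definition 1.** *A belief-depth pair $(b,t)$ is closed if $t\ge1$ and $y(b)-f(b)\le\epsilon/\gamma^t$, and open otherwise. The search space $B$ consists of the beliefs of the open pairs that are reachable from $(b_0,0)$ through open pairs, using actions with*

$$Q_y(b,a)\ge V_\Gamma(b)-\gamma\zeta. \tag{1}$$

All pairs with $t\ge h$ are closed, so $B$ is finite. For $\Gamma=\Gamma^*$ and $\zeta=0$, it is the search space of [15].

**Definition 2.** *A finite measurable partitioning $\mathcal K$ of $S$ fits $\alpha$ if $|\alpha(s)-\alpha(s')|\le\mu$ whenever $s$ and $s'$ share a cell. The distance $d_{n,\mathcal K}(b,b')$ is the $\ell_n$-norm of $(b(K)-b'(K))_{K\in\mathcal K}$.*

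A μ-partitioning in the sense of [15] is one that fits all of $\Gamma^*$.

**Definition 3.** *For a partitioning $\mathcal K$:*

1. *The covering number $\mathcal C_{n,\mathcal K}(r)$ is the least number of $d_{n,\mathcal K}$-balls of radius $r$ that cover $B$.*
2. *The bracketing number $N_{\mathcal K}$ is the least number of groups into which $B$ can be divided so that every group $C$ satisfies $\sum_{K\in\mathcal K}\big(\max_{b\in C}b(K)-\min_{b\in C}b(K)\big)\le\delta$.*
3. *The pseudo-dimension $p_{\mathcal K}$ is the largest $p$ for which some $p$ conditions of the form $b(K)\ge u$, with $K\in\mathcal K$, take all $2^p$ truth patterns on $B$.*

The time bound of [15] is $O\big(h\,\mathcal C_{n,\mathcal K}(\delta/(2\rho_n))^2\big)$. Here $\rho_n$ is $1$ for $n=1$, $\sqrt{|\mathcal K|}$ for $1<n\le2$, and $|\mathcal K|$ for $n>2$. Since $d_{\infty,\mathcal K}\le d_{n,\mathcal K}$ and $d_{1,\mathcal K}\le\rho_nd_{n,\mathcal K}$, we have

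$$N_{\mathcal K}\le\mathcal C_{n,\mathcal K}\Big(\frac{\delta}{2|\mathcal K|}\Big),\qquad \mathcal C_{1,\mathcal K}(\delta)\le\mathcal C_{n,\mathcal K}\Big(\frac{\delta}{2\rho_n}\Big). \tag{2}$$

## 3. COMPLEXITY RESULTS

We begin with the Lipschitz estimate of [15], stated for a single α-function.

**Lemma 1.** *If $\mathcal K$ fits $\alpha$ and $d_{1,\mathcal K}(b,b')\le2\delta$, then $|\alpha\cdot b-\alpha\cdot b'|\le5\mu$.*

*Proof.* On each cell, replace $\alpha$ by the midpoint of its infimum and supremum. This changes each integral by at most $\mu/2$. The new integrals differ by at most $2W\delta=4\mu$. ∎

To use Lemma 1, the planner must recognize closeness under a partitioning that it does not know. Let $g=\delta/(4M)$, and encode a belief by the bits

$$x_{K,j}(b)=\mathbf 1[b(K)\ge jg],\qquad K\in\mathcal D,\quad j=1,\dots,\lfloor1/g\rfloor.$$

For an integer $k\ge1$, let $\psi(b)$ be the vector over $\mathbb F_2$ of all products of at most $k$ distinct bits, including the empty product $1$. There are at most $4M^2/\delta$ bits, so $\psi$ has at most $(5M^2/\delta)^k$ coordinates.

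**Lemma 2.** *Let $P\subseteq B$, and let $b$ be any belief with $\psi(b)\in\operatorname{span}\psi(P)$. Then, for every partitioning $\mathcal K\subseteq\mathcal D$ with*

$$\min\{13\ln N_{\mathcal K},\ p_{\mathcal K}\}<k, \tag{3}$$

*some $b'\in P$ satisfies $d_{1,\mathcal K}(b,b')\le2\delta$.*

*Proof.* Suppose that every member of $P$ is farther than $2\delta$ from $b$. We construct a polynomial of degree at most $k$ in the bits that is $1$ at $b$ and $0$ on $P$. It is a linear functional of $\psi$, so it contradicts the span assumption.

We use only bits of cells in $\mathcal K$. For $0\le u\le u'\le1$, the number of thresholds $jg$ in $(u,u']$ differs from $(u'-u)/g$ by less than one. Since $|\mathcal K|\le M$, each member of $P$ differs from $b$ in more than $2\delta/g-M=7M$ bits.

*Case $13\ln N_{\mathcal K}<k$.* Divide $B$ into $N_{\mathcal K}$ groups as in Definition 3, and take a group $C$ that meets $P$. Call a bit *unstable* if it is not constant on $C$. At most $\delta/g+M=5M$ bits are unstable. Hence more than $2M$ bits are constant on $C$ and take the opposite value at $b$. Call these *separating*.

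Form a set $I$ by selecting each bit independently with probability $q=1/(10M)$, and let

$$\lambda_I(x)=1+\sum_{i\in I}\big(x_i+x_i(b)\big)\quad\text{over }\mathbb F_2.$$

This affine form is $1$ at $b$. It vanishes on all of $C$ if $I$ contains no unstable bit and an odd number of separating bits. These events concern disjoint sets of bits, so both occur with probability at least

$$(1-5Mq)\cdot\frac{1-(1-2q)^{2M}}2\ \ge\ \frac{1-e^{-2/5}}4\ >\ \frac1{13}.$$

Multiply $k$ independent forms. Among the groups that meet $P$, the expected number on which the product is not identically zero is at most $N_{\mathcal K}e^{-k/13}<1$. So some such product vanishes on $P$.

*Case $p_{\mathcal K}<k$.* Write $p=p_{\mathcal K}$, and let $Y$ be the set of bit vectors of $P\cup\{b\}$. No $p+2$ bits take all patterns on $Y$. Otherwise, fixing one of them opposite to its value at $b$ would leave $p+1$ bits that take all patterns on $P$.

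Thus every set $I$ of $p+2$ bits misses some pattern $e$, and $\prod_{i\in I}(x_i+e_i+1)$ vanishes on $Y$. This expresses $\prod_{i\in I}x_i$ on $Y$ through monomials of lower degree. By repeated substitution, every function $Y\to\mathbb F_2$ agrees with a polynomial of degree at most $p+1\le k$. Apply this to the indicator of the bit vector of $b$, which differs from those of $P$. ∎

Lemma 2 replaces a search over exponentially many partitionings by Gaussian elimination. The neighbor $b'$ depends on the partitioning, so the test gives only an upper bound on $V_\Gamma(b)$. The next lemma shows that this suffices.

A *test* is a deterministic rule that decides whether a finite list $P$ *covers* a belief $b$. It is *sound* if, whenever $P\subseteq B$ covers $b$, some $b'\in P$ has $V_\Gamma(b)\le V_\Gamma(b')+5\mu$. It has *capacity* $\kappa$ if every sequence in $B$ in which no term is covered by its predecessors has length at most $\kappa$. For a failure probability $\beta\in(0,1)$, put

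$$\Phi=\frac{h\,|A|\,|Z|\,W}{\epsilon\,\delta^2}\,\ln\frac{2\kappa}{\delta\beta}.$$

**Lemma 3.** *Given a sound test of capacity $\kappa$, a randomized planner uses $O(\Phi\kappa)$ tests, list insertions and unit-cost operations. It returns a number $V$ and a policy $\pi$ such that, with probability at least $1-\beta$,*

$$V_\Gamma(b_0)-\gamma\zeta\ \le\ V\ \le\ V^\pi(b_0)+2\epsilon. \tag{4}$$

*Proof.* **The planner.** Call the multiples of $\mu/2$ in $[-W,W+\mu/2)$ *levels*. There are $O(1/\delta)$ of them. Keep an initially empty list $P_v$ for each level $v$, and define

$$U(b)=\min\Big(\{y(b)\}\cup\{v+5\mu: P_v\text{ covers }b\}\Big).$$

Then $|U|\le W$ and $|HU|\le W$. Let $v(b)$ be the least level that is at least $HU(b)$. Call $b$ *novel* if $P_{v(b)}$ does not cover it.

A trial starts at $(b_0,0)$ and does the following at $(b,t)$:

1. If $(b,t)$ is closed, it stops.
2. Otherwise, if $b$ is novel, it inserts $b$ into $P_{v(b)}$ and stops.
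3. Otherwise, it takes the first action $a$ maximizing $Q_U(b,a)$, samples $z\sim\Pr(\cdot\mid b,a)$, and moves to $(b^{a,z},t+1)$.

Trials are repeated, and the $j$-th insertion ends phase $j$. Let $\theta=\epsilon/(24W)$. The planner halts when some phase $j$ completes $m_j=\lceil\theta^{-1}\ln(j(j+1)/\beta)\rceil$ trials without an insertion. It returns $V=HU(b_0)$. The policy $\pi$ chooses actions as in step 3 until the first closed pair, and is greedy for $f$ from then on.

**The left inequality.** We maintain the invariant that $P_v\subseteq B$ and $V_\Gamma(b')\le v+\gamma\zeta$ for all $b'\in P_v$. Together with soundness and the definition of $\zeta$, it gives $U\ge V_\Gamma-\zeta$ on $\mathcal R(b_0)$. For reachable $b$ and its greedy action $a$, it follows that

$$Q_y(b,a)\ge Q_U(b,a)=HU(b)\ge HV_\Gamma(b)-\gamma\zeta\ge V_\Gamma(b)-\gamma\zeta.$$

So every action in a trial satisfies (1), and an inserted belief $b$ lies in $B$. It also has $v(b)\ge V_\Gamma(b)-\gamma\zeta$, which preserves the invariant. Taking $b=b_0$ in the display gives the left inequality of (4).

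**The cost.** Each list has length at most $\kappa$, so there are $O(\kappa/\delta)$ phases. Each has $O(\theta^{-1}\ln(2\kappa/(\delta\beta)))$ trials, and a trial uses $O(h|A||Z|/\delta)$ tests and operations. The product is $O(\Phi\kappa)$.

**The right inequality.** Condition on the lists at the start of phase $j$. If a trial inserts with probability greater than $\theta$, the planner halts in this phase with probability at most $(1-\theta)^{m_j}\le\beta/(j(j+1))$. Sum over $j$. With probability at least $1-\beta$, a trial with the final lists therefore stops in step 2 with probability at most $\theta$. Assume this event.

Let $\tau$ be the stopping depth of such a trial. The root is not novel, since the planner halted, so $1\le\tau\le h$. For $t<\tau$, the belief $b_t$ is not novel, and hence

$$U(b_t)\le v(b_t)+5\mu\le Q_U(b_t,a_t)+\tfrac{11}2\mu.$$

Start from $V=Q_U(b_0,a_0)$ and apply this inequality at depths $1\le t<\tau$. We obtain

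$$V\le\mathbf E\Big[\sum_{t<\tau}\gamma^tR(b_t,a_t)+\gamma^\tau U(b_\tau)\Big]+\frac{11\gamma\mu}{2(1-\gamma)}.$$

The last term equals $11\epsilon/12$. The policy $\pi$ acts like the trial before $\tau$. Let $G$ be its conditional expected return from $\tau$ onward. If $(b_\tau,\tau)$ is closed, then

$$\gamma^\tau U(b_\tau)\le\gamma^\tau y(b_\tau)\le\gamma^\tau f(b_\tau)+\epsilon\le\gamma^\tau G+\epsilon.$$

The other case has probability at most $\theta$, and there $U(b_\tau)\le G+2W$. Thus $V\le V^\pi(b_0)+\epsilon+2W\theta+11\epsilon/12=V^\pi(b_0)+2\epsilon$. ∎

Combining the lemmas gives the main result.

**Theorem 1.** *In the model of Section 2, let $\Gamma$ be a reference family. Under either condition below, a randomized planner returns $V$ and $\pi$ satisfying (4) with probability at least $1-\beta$.*

*(a) Unknown partitionings. The planner is given $\mathcal D$ and $k$. Each $\alpha\in\Gamma$ is fitted by some unknown partitioning $\mathcal K_\alpha\subseteq\mathcal D$ that satisfies (3). The time is $O(\Phi\kappa^3)$, with $\kappa=(5M^2/\delta)^k$.*

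*(b) Listed partitionings. The planner is given $\mathcal K_1,\dots,\mathcal K_m$, and each $\alpha\in\Gamma$ is fitted by at least one of them. The time is $O(\Phi\kappa^2\sum_i|\mathcal K_i|)$, with $\kappa=\sum_i\mathcal C_{1,\mathcal K_i}(\delta)$.*

*For $\Gamma=\Gamma^*$, inequality (4) gives $|V-V^*(b_0)|\le\max\{2\epsilon,\gamma\zeta\}$ and $V^*(b_0)-V^\pi(b_0)\le2\epsilon+\gamma\zeta$.*

*Proof.* (a) Let $P$ cover $b$ when $\psi(b)\in\operatorname{span}\psi(P)$. If $P\subseteq B$ covers $b$, Lemmas 1 and 2 give, for each $\alpha\in\Gamma$, some $b'\in P$ with $\alpha\cdot b\le\alpha\cdot b'+5\mu$. Taking the supremum over $\alpha$ gives $V_\Gamma(b)\le\max_{b'\in P}V_\Gamma(b')+5\mu$, so the test is sound. Each uncovered belief increases the rank, so the capacity is at most $\kappa$. With an echelon basis for each list, a test or insertion costs $O(\kappa^2)$. Apply Lemma 3.

(b) Let $P$ cover $b$ when, for every $i$, some $b'\in P$ has $d_{1,\mathcal K_i}(b,b')\le2\delta$. Soundness follows from Lemma 1 in the same way. Charge each uncovered belief to an index $i$ for which it has no such neighbor. Beliefs charged to $i$ are pairwise more than $2\delta$ apart, so there are at most $\mathcal C_{1,\mathcal K_i}(\delta)$ of them. A test costs $O(\kappa\sum_i|\mathcal K_i|)$. Apply Lemma 3.

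The last statement follows from (4) and $V^\pi(b_0)\le V^*(b_0)$. ∎

The theorem has three consequences.

(1) *The partitioning need not be found.* Suppose that a μ-partitioning has its cells in $\mathcal D$, and that $\mathcal C\ge2$ bounds its covering number at the radius used in [15] for some $n>2$. By (2), we may take $k=\lfloor13\ln\mathcal C\rfloor+1$, and the time is $\Phi\cdot(M/\delta)^{O(\log\mathcal C)}$. The number of cells does not enter the exponent.

(2) *Only one good plan needs suitable partitionings.* If $\Gamma$ comes from one plan and its subplans, then $\pi$ is at most $2\epsilon+\gamma\zeta$ worse than that plan at $b_0$. Here $B$ and $\zeta$ are taken relative to that family.

(3) *Bounded pseudo-dimension gives polynomial time.* This can beat the bound of [15] exponentially, even if the best μ-partitioning is supplied for free, as Proposition 1 shows.

If no valid $k$ is known, run $k=1,2,\dots$ with failure probabilities $\beta/2^k$ and keep the output with the largest $V$. For the span test, neither the time bound nor the right inequality of (4) uses soundness. So (4) holds from the first valid $k$ onward, although the planner need not know when that happens.

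The remaining results use a common form of instance. There is one observation, and transitions are deterministic. A finite set of states forms layers $0,\dots,L-1$ and an absorbing sink, and each step leads to the next layer or the sink. Rewards lie in $\{0,1\}$ and are paid only in the last layer. We take $\gamma=1-1/(20L)$, so $\gamma^L\ge0.95$, and we use $y\equiv W$ and $f\equiv-W$, so $\zeta=0$. To make $S$ continuous, replace the states, in lexicographic order, by consecutive unit intervals, with translations as transitions. All belief operations on reachable beliefs take polynomial time.

**Proposition 1.** *For each $m\ge2$ there is an instance of size polynomial in $m$ on which Theorem 1(a), with $V_\Gamma=V^*$, takes polynomial time, while $\mathcal C_{n,\mathcal K}(\delta/(2\rho_n))\ge2^m$ for every μ-partitioning $\mathcal K$ and every $n$.*

*Proof.* Take $L=m+1$, $A=\{1,\dots,m\}$ and $\epsilon=1/(10m)$. The states are $(t,i,w)$ with $i\in A$ and $w\in\{0,1\}$, and $b_0$ is uniform on the states $(0,i,0)$. In layer $t<m$, action $a$ sets $w$ to $a\bmod2$ if $i=t+1$ and otherwise keeps it. In layer $m$, action $a$ pays only in state $(m,a,1)$.

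For every $i$, any $\Gamma^*$ contains a function whose restriction to the last layer is the indicator of $(m,i,1)$. A μ-partitioning therefore separates each such state from the rest of that layer. The $2^m$ last-layer beliefs all lie in $B$, and their pairwise $d_{1,\mathcal K}$-distances are at least $1/m>\delta$. Each ball of the stated cover has $d_{1,\mathcal K}$-diameter at most $\delta$, which proves the lower bound.

Let $\Gamma$ contain all α-functions, and let $\mathcal D$ contain all intervals of consecutive states. In layer $t$, any α-function vanishes outside two states $(t,i_t,0)$ and $(t,i_t,1)$. Take as cells these states, the at most two remaining intervals of each layer, and the sink. The reachable beliefs of one layer give at most two vectors of cell masses.

If two threshold conditions took all four patterns, both thresholds would be positive. Their cells would then lie in the same layer, counting the sink as a layer, since some belief satisfies both. Such cells admit at most three patterns. Hence $p_{\mathcal K_\alpha}\le1$, and $k=2$ suffices. ∎

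We next show that Theorem 1(a) cannot be improved much, either in its exponent or in its use of brackets. Let $X$ be the sum of the description length of the instance, $M$, $1/\epsilon$ and $1/(1-\gamma)$. The randomized Exponential Time Hypothesis (ETH) says that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables.

**Theorem 2.** *Consider estimating $V^*(b_0)$ within $2\epsilon$, where $\Gamma$ contains all α-functions and $\zeta=0$.*

*(a) Suppose that each $\alpha$ is fitted by some $\mathcal K\subseteq\mathcal D$ with $N_{\mathcal K}\le N$, for a given $N$. Under the randomized ETH, no bounded-error algorithm solves all such instances in time $F(N)\,X^{o(\log N)}$, for any computable $F$.*

*(b) For each fixed $c\in(0,1)$, the problem is NP-hard even if each $\alpha$ is fitted by some $\mathcal K\subseteq\mathcal D$ with $\mathcal C_{n,\mathcal K}\big(\delta/(2|\mathcal K|^c)\big)\le X$ for all $n$.*

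*Proof.* (a) Chen et al. [4] show that deciding whether a $\nu$-vertex graph has an $r$-clique in time $F'(r)\nu^{o(r)}$, with $F'$ computable, gives a subexponential algorithm for 3-SAT. Their reduction is deterministic, so it also applies to bounded-error algorithms.

Take a simple graph on $\{1,\dots,\nu\}$ with at least one edge, and let $3\le r\le\nu$. Assign one pair of indices from $\{1,\dots,r\}$ to each of $L=\binom r2$ layers. An action is an ordered pair of adjacent vertices, and it *names* these vertices for the two indices of the current layer.

The states are $(t,i,w)$ with $1\le i\le r$ and $0\le w\le\nu$, and $b_0$ is uniform on the states $(0,i,0)$. When vertex $u$ is named for $i$, state $(t,i,w)$ fails and enters the sink if $w\notin\{0,u\}$. Otherwise it stores $u$ in place of $w$. States with other indices just advance. In the last layer, every state that does not fail is paid.

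An action sequence causes no failure from $b_0$ exactly when its names form a clique. So $V^*(b_0)=\gamma^{L-1}$ if there is an $r$-clique, and $V^*(b_0)\le\gamma^{L-1}(1-1/r)$ otherwise. For $\epsilon=1/(5r)$ the gap exceeds $4\epsilon$.

Let $\mathcal D$ contain all intervals of consecutive states. On a block $(t,i,\cdot)$, the α-function of a plan is constant except possibly at two states. These are $w=0$ and the first vertex that the plan, started in layer $t$, names for $i$. So it is fitted by the sink and at most four intervals per block. A reachable belief in layer $t$ puts the mass $1/r$ of each index into one of those four cells or the sink. Hence $N=L5^r+1$ is valid. Since $\log N=\Theta(r)$ and $X=\nu^{O(1)}$, the claim follows.

(b) We use the standard technique of fingerprinting modulo primes. Take a Subset Sum instance with positive integers $u_1,\dots,u_L$, where $L\ge2$, and a positive target $u$. Choose the least $\ell$ with $u,\sum_iu_i<2^\ell$. Put $\epsilon=0.01$ and

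$$J=\big\lceil(12\ell L/\delta)^{1/(1-c)}\big\rceil.$$

This is polynomial in the input size and at least $10\ell$.

The states are $(t,q,w)$, where $q$ is one of the first $J$ primes and $w\in\mathbb Z_q$. The belief $b_0$ is uniform on the states $(0,q,0)$. In layer $t$, action $a\in\{0,1\}$ adds $au_{t+1}$ to $w$. The last layer pays if the result is $u$ modulo $q$. A nonzero integer of magnitude below $2^\ell$ has fewer than $\ell$ prime divisors. So a solution earns at least $0.95$, and every other action sequence earns at most $0.1$.

Let $\mathcal D$ contain the sink, all single states, and their complements within their blocks $(t,q,\cdot)$. Fix a plan. For each layer $t$, let $e_t$ be $u$ minus the sum of the items that the plan selects when started there. On block $(t,q,\cdot)$, its α-function is nonzero only at $w\equiv e_t$. Splitting each block at this state gives a fitting partitioning with $|\mathcal K|\le3LJ$.

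A reachable belief in layer $t$ is determined by a partial sum $e$, and $|e-e_t|<2^\ell$. If $e\ne e_t$, the two are congruent for fewer than $\ell$ primes. The belief is then within $d_{1,\mathcal K}$-distance $2\ell/J$ of one that puts mass $1/J$ on each complement cell of the layer. Including the case $e=e_t$ and the sink, $2L+1\le X$ balls of this radius cover $B$. Finally, $2\ell/J\le\delta/(2|\mathcal K|^c)$ and $d_{n,\mathcal K}\le d_{1,\mathcal K}$. ∎

By (2), the condition in Theorem 2(b) with $c=1$ gives quasi-polynomial time. So the factor $|\mathcal K|$ in the radius cannot be reduced to a smaller power, unless NP has randomized quasi-polynomial algorithms. In particular, under that assumption the larger radii that [15] allows for $n\le2$ are not available in Theorem 1(a). Both lower bounds use different partitionings for different α-functions. We leave open whether one unknown common partitioning allows polynomial time.

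We close with two conditions of Theorem 1. The first is the unit cost of belief operations, which we have not removed. If each costs at most $c_0$, the time bounds grow by that factor.

The second is the slack $\gamma\zeta$ in (1), which is absent from [15] and can enlarge the search space. It cannot simply be dropped. In the Subset Sum instance, supply the partitioning into single states and take $y\equiv0.9$, so that $2\epsilon+\gamma\zeta\le0.12$. If the instance has a solution, then $Q_y(b_0,a)<V^*(b_0)$ for both actions, and the search space without slack is $\{b_0\}$. Suppose that a planner, without being told the covering number of that space, met the error bound and halted in time polynomial in that number and $X$. Run it up to its time bound for covering number one, and accept if it returns an estimate above $1/2$. This decides Subset Sum, so no such planner exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
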